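# Quickest Multistream Changepoint Detection in General Stochastic Models: A Short Proof of Asymptotic Optimality and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tartakovsky and Spivak asserts that the double-mixture Shiryaev–Roberts procedure is first-order asymptotically optimal for dependent, non-stationary multistream data. We give a proof of about one page, consisting of one comparison of two densities at a fixed sample size and one tail sum. It needs no martingale theory and no separate large-threshold analysis of the procedure. The printed statement omits a condition on the growth function and a condition on the prior, and it is false without them. We find the exact form of both and show that they are necessary. The short proof therefore covers every case in which the assertion is true.

## 1 Introduction

Hospital networks, sensor arrays and computer networks produce many data streams at once. A disturbance may begin at an unknown time, in an unknown group of streams, and with unknown strength. A natural detector averages the Shiryaev–Roberts statistic over the possible groups and strengths, and raises an alarm when the average is large. The question is whether any detector with the same false alarm risk can be appreciably faster.

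For dependent observations, the standard approach is due to Lai [5] and, in the Bayesian setting, to Tartakovsky and Veeravalli [11]. Tartakovsky extended it to mixture procedures [8] and to multiple streams [9]. In these works the log-likelihood ratio grows linearly after the change. Liang, Tartakovsky and Veeravalli [6] allowed nonlinear growth in the minimax problem. Tartakovsky and Spivak [10, Theorem 5] then treated the Bayesian multistream problem with nonlinear growth. Their theorem is the subject of this paper, and theirs is the only proof of it that we know.

That proof changes measure at a stopping time, which requires control of the running maximum of the log-likelihood ratio. This is done for the class of competing procedures, and again for the mixture procedure in a separate large-threshold theorem. The latter also uses Doob's inequality, growth conditions on the head-start, and an external moment lemma. Recently Huang, Lee and Xie [4] shortened the lower bound of [6], for independent observations in the minimax setting, by changing measure at a deterministic time; see also Nie and Yue [7]. The inequality involved is the usual strong-converse inequality of hypothesis testing [3, Ch. 4].

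We use the same inequality and claim no novelty for it. Nor is it new to bound the statistic below by one of its terms [8, 10], or to obtain a procedure's lower bound from its membership in the class [6]. The further saving is in the structure of the argument. Substituting the device of [4] into [10] would leave the large-threshold theorem and its supporting results in place. Here a single estimate gives three things:

- the lower bound for the class;
- the lower bound for the mixture procedure;
- control of the conditioning event in the expected delay.

The large-threshold theorem is then unnecessary, and so are all restrictions on the head-start. A false alarm bound is needed only to exhibit an explicit threshold.

The statement in [10] also needs a correction. Its proof passes to a limit inside the inverse growth function, and it applies a limit assumed for each fixed prior to a varying prior. Neither step follows from the printed hypotheses, and Section 3 gives a counterexample for each. We prove the theorem under two conditions, **R** and **P**, and show that under the printed hypotheses *its conclusion holds if and only if* **R** *and* **P** *hold*. Thus nothing true is lost by assuming them.

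Section 2 contains the theory. The complete proof of optimality is in Subsections 2.4.3–2.4.5, and the converse is in Subsection 2.4.6. Section 3 gives the counterexamples, and Section 4 collects remarks.

## 2 Asymptotic Theory for General Non-i.i.d. Multistream Models

### 2.1 The Model and Notation

Let $\mathbf X_n$ be the vector of observations from $N$ streams at time $n$, and let $\mathscr F_n=\sigma(\mathbf X_1,\dots,\mathbf X_n)$. Under the no-change measure $\mathsf P_\infty$, the conditional density of $\mathbf X_n$ given the past $\mathbf X^{n-1}$ is $g$. Under $\mathsf P_{k,\mathsf B,\theta}$ it is $g$ for $n\le k$ and $f_{\mathsf B,\theta}$ for $n>k$. Here $k\ge0$ is the change point, $\mathsf B$ is the set of affected streams, taken from a finite family $\mathscr P$, and $\theta\in\Theta$.

Both densities may depend on $n$, and $f_{\mathsf B,\theta}$ may depend on $k$. They are jointly measurable in the parameter and the data. No independence is assumed.

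On $\mathscr F_n$, $n\ge k$, the ratio of the joint densities of $\mathsf P_{k,\mathsf B,\theta}$ and $\mathsf P_\infty$ is $e^{\lambda_{\mathsf B,\theta}(k,n)}$, where
$$
\lambda_{\mathsf B,\theta}(k,n)=\sum_{j=k+1}^n\log\frac{f_{\mathsf B,\theta}(\mathbf X_j\mid \mathbf X^{j-1})}{g(\mathbf X_j\mid \mathbf X^{j-1})}.
$$

### 2.2 Optimality Criterion

The change point $\nu$ has prior $\pi_n=\mathsf P(\nu=n)$, which may depend on the false alarm level $\alpha$. Put $\bar\nu=\sum_{n\ge0}n\pi_n$. For a stopping time $T$, define
$$
\mathsf{PFA}(T)=\sum_{n\ge0}\pi_n\mathsf P_\infty(T\le n),\qquad
\mathsf{EDD}_{k,\mathsf B,\theta}(T)=\mathsf E_{k,\mathsf B,\theta}[T-k\mid T>k].
$$
The delay is taken to be infinite if the conditioning event is null. Let $\mathbb C(\alpha)=\{T:\mathsf{PFA}(T)\le\alpha\}$. The aim is to minimize the expected delay over $\mathbb C(\alpha)$, to first order as $\alpha\to0$, for every $(k,\mathsf B,\theta)$.

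### 2.3 The Double-Mixture Procedure

Take weights $p_{\mathsf B}>0$ with sum one, a probability measure $W$ on $\Theta$, and a head-start $r=r_\alpha\ge0$. Set
$$
\Lambda(l,n)=\sum_{\mathsf B\in\mathscr P}p_{\mathsf B}\int_\Theta e^{\lambda_{\mathsf B,\vartheta}(l,n)}\,dW(\vartheta),\qquad
R(n)=r\Lambda(0,n)+\sum_{l=0}^{n-1}\Lambda(l,n),
$$
$$
T_A=\inf\{n\ge1:R(n)\ge A\}.
$$
Call a threshold $A=A_\alpha$ *admissible* if $T_A\in\mathbb C(\alpha)$ and $\log A\sim|\log\alpha|$.

### 2.4 Asymptotic Optimality of the Double-Mixture Procedure

#### 2.4.1 Basic Conditions

Fix an arbitrary triple $(k,\mathsf B,\theta)$. Write $\mathsf P_k$, $\mathsf E_k$ and $\mathsf{EDD}$ for the corresponding measure, expectation and delay, and put $\lambda_n=\lambda_{\mathsf B,\theta}(k,k+n)$.

Let $\psi:\mathbb R_+\to\mathbb R_+$ be continuous, increasing and unbounded, with inverse $\Psi$, and let $I=I_{\mathsf B,\theta}\in(0,\infty)$. Put
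$$
\varphi(x)=I\psi(x),\qquad L=|\log\alpha|,\qquad D=\Psi(L/I),
$$
so that $\varphi(D)=L$ and $D\to\infty$. Unless stated otherwise, limits are taken as $\alpha\to0$, and inequalities involving $\alpha$ are asserted for all sufficiently small $\alpha$.

The two assertions of [10, Theorem 5] together say that, for every admissible threshold,
$$
\mathsf{EDD}(T_A)\sim D\sim\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T).\tag{1}
$$

We use two conditions on the observations.

**C1.** For every $\varepsilon>0$, $\ \mathsf P_k\{\lambda_{m-1}\ge(1+\varepsilon)\varphi(m)\}\to0$ as $m\to\infty$.

**C2.** For every $\varepsilon\in(0,1)$ there is a measurable $\Gamma\subset\Theta$ with $W(\Gamma)>0$ and
$$
\Upsilon:=\sum_{n\ge1}\mathsf P_k\Big\{\inf_{\vartheta\in\Gamma}\lambda_{\mathsf B,\vartheta}(k,k+n)<(1-\varepsilon)\varphi(n)\Big\}<\infty .
$$

Both follow at once from the tail conditions of [10]. There C1 is assumed with $\max_{0\le n<m}\lambda_n$ in place of $\lambda_{m-1}$. Condition C2 is assumed with $\Gamma$ a small ball about $\theta$ and with a supremum over $k$ inside the sum. The remaining hypotheses of [10, Theorem 5] are the following.

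**C3.** $\psi(x)\ge x$, and $r,\bar\nu\to\infty$ with $\log(r+\bar\nu)=o(L)$.

**CP.** For each $\alpha$, $\ n^{-1}|\log\mathsf P(\nu>n)|\to\beta_\alpha$ as $n\to\infty$, and $\beta_\alpha\to0$ as $\alpha\to0$.

The two missing conditions are these.

**R.** For every $u>1$, $\ \liminf_{x\to\infty}\psi(ux)/\psi(x)>1$.

**P.** For every $t\in(0,1)$, $\ \mathsf P(\nu\ge tD)\ge\alpha\, e^{\varphi(tD)}$ for all sufficiently small $\alpha$.

Condition R holds whenever $\psi(x)/x^a$ is eventually nondecreasing for some $a>0$. This includes linear, power and exponential growth. It is a standard condition in the theory of asymptotic inverses [1, 2], and it is equivalent to condition (G′) of [4]. Given R and $\psi(x)\ge x$, condition P holds whenever the limit in CP is uniform in $\alpha$ (Corollary 1).

#### 2.4.2 Idea of the Argument

This paragraph is motivation only. After $n$ post-change observations, the likelihood ratio is about $e^{\varphi(n)}$. An alarm by that time can therefore be likely only if its no-change probability is at least about $e^{-\varphi(n)}$. The false alarm constraint rules this out for $n$ appreciably below $D$. For $n$ appreciably above $D$, the single term $\Lambda(k,k+n)$ already exceeds the threshold.

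#### 2.4.3 Lower Bound for the Expected Delay

**Theorem 1.** *Assume C1, R and P. For every $s\in(0,1)$, with $m=\lfloor sD\rfloor$,*
$$
\sup_{T\in\mathbb C(\alpha)}\mathsf P_k(T<k+m)\to0.\tag{2}
$$
*Consequently $\mathsf P_k(T>k)\to1$ uniformly over $\mathbb C(\alpha)$, and $\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T)\ge D(1+o(1))$.*

*Proof.* Take $t\in(s,1)$. Then $k+m\le tD$, and R gives $\varepsilon>0$ with $\varphi(tD)\ge(1+2\varepsilon)\varphi(m)$. Every $T\in\mathbb C(\alpha)$ satisfies $\alpha\ge\mathsf P(\nu\ge tD)\,\mathsf P_\infty(T<k+m)$, so by P
$$
\mathsf P_\infty(T<k+m)\le e^{-\varphi(tD)}.\tag{3}
$$
The event $\{T<k+m\}$ lies in $\mathscr F_{k+m-1}$. On $\{\lambda_{m-1}<c\}$, the joint density of the first $k+m-1$ observations under $\mathsf P_k$ is at most $e^c$ times that under $\mathsf P_\infty$. Hence, for any stopping time $T$, any $m\ge1$ and any $c$,
$$
\mathsf P_k(T<k+m)\le e^c\,\mathsf P_\infty(T<k+m)+\mathsf P_k(\lambda_{m-1}\ge c).\tag{4}
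$$
Put $c=(1+\varepsilon)\varphi(m)$. The first term is at most $e^{-\varepsilon\varphi(m)}$ by (3), and the second tends to zero by C1. This proves (2). Finally, $\mathsf{EDD}(T)\ge m\,\mathsf P_k(T\ge k+m)$, and $s<1$ is arbitrary. ∎

#### 2.4.4 Probability of False Alarm

**Lemma 1.** *For all $A>0$ and integers $n\ge0$, $\ \mathsf P_\infty(T_A\le n)\le(r+n)/A$. Hence $\mathsf{PFA}(T_A)\le(r+\bar\nu)/A$.*

*Proof.* We use the first-passage decomposition familiar from Ville's inequality. Let $\mathsf Q_l$ be the probability measure $\sum_{\mathsf B}p_{\mathsf B}\int\mathsf P_{l,\mathsf B,\vartheta}\,dW(\vartheta)$. By Tonelli's theorem,
$$
\mathsf E_\infty[\Lambda(l,j)\mathbf 1_E]\le\mathsf Q_l(E),\qquad E\in\mathscr F_j,\quad l<j.\tag{5}
$$
Since $R(j)\ge A$ on $\{T_A=j\}$, for $1\le j\le n$ we get
$$
A\,\mathsf P_\infty(T_A=j)\le r\,\mathsf Q_0(T_A=j)+\sum_{l=0}^{n-1}\mathsf Q_l(T_A=j).
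$$
Sum over $j\le n$, and then average over the prior. ∎

#### 2.4.5 Asymptotic Optimality

**Theorem 2.** *Assume C1, C2, R and P. Then (1) holds for every head-start and every admissible threshold. If $\log(r+\bar\nu)=o(L)$, then $A=(r+\bar\nu)/\alpha$ is admissible.*

*Proof.* Fix $u>1$. By R there is $\varepsilon\in(0,1/2)$ with $L\le(1-2\varepsilon)\varphi(uD)$. Take $\Gamma$ from C2 and put $w=p_{\mathsf B}W(\Gamma)$. Since $\log A\sim L$, we have $\log(A/w)\le(1-\varepsilon)\varphi(uD)$.

If $n\ge uD$ and $T_A>k+n$, then
$$
w\exp\Big\{\inf_{\vartheta\in\Gamma}\lambda_{\mathsf B,\vartheta}(k,k+n)\Big\}\le\Lambda(k,k+n)<A,
$$
so the $n$-th event in C2 occurs. Therefore
$$
\mathsf E_k(T_A-k)^+=\sum_{n\ge0}\mathsf P_k(T_A>k+n)\le uD+1+\Upsilon.\tag{6}
$$
As $T_A\in\mathbb C(\alpha)$, Theorem 1 gives $\mathsf P_k(T_A>k)\to1$ and
$$
D(1+o(1))\le\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T)\le\mathsf{EDD}(T_A)\le uD(1+o(1)).
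$$
Since $u>1$ is arbitrary, (1) follows. The last assertion follows from Lemma 1. ∎

This completes the proof of the main theorem. The next corollary is the statement of [10] with the two assumptions that its proof makes tacitly.

**Corollary 1.** *Assume C1, C2, R and $\psi(x)\ge x$. If CP holds with the limit in $n$ uniform over small $\alpha$, then (1) holds for every admissible threshold.*

*Proof.* Let $n=\lceil D\rceil$. Then $n=O(L)$, so $|\log\mathsf P(\nu>n)|=n(\beta_\alpha+o(1))=o(L)$. For $t\in(0,1)$, R gives $\varepsilon>0$ with $\varphi(tD)\le(1-\varepsilon)L$. Thus
$$
\alpha e^{\varphi(tD)}\le e^{-\varepsilon L}\le\mathsf P(\nu>n)\le\mathsf P(\nu\ge tD),
$$
which is P. ∎

The corollary covers geometric priors whose parameter tends to zero, and fixed priors with $\beta_\alpha\equiv0$.

#### 2.4.6 Necessity of Conditions R and P

This subsection is not needed for Theorem 2. It shows that Theorem 2 covers every valid case of [10, Theorem 5].

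**Theorem 3.** *Assume C1, C2 and C3. Then (1) holds for every admissible threshold if and only if R and P hold.*

*Proof.* Sufficiency is Theorem 2.

*Suppose R fails.* Then $\psi(ux_j)/\psi(x_j)\to1$ for some $u>1$ and some sequence $x_j\uparrow\infty$. Along $\alpha_j=e^{-\varphi(x_j)}$ we have $D=x_j$, and $m=\lfloor uD\rfloor$ satisfies $L\le\varphi(m)\sim L$.

Since C1 holds for each fixed $\varepsilon$, it also holds for some sequence $\varepsilon_m\downarrow0$. Put
$$
c=(1+\varepsilon_m)\varphi(m),\qquad A=m\,(r+\bar\nu+k+m)\,e^c.
$$
For all other $\alpha$, put $A=(r+\bar\nu)/\alpha$. In both cases $A\ge(r+\bar\nu)/\alpha$. Also $\log A\sim L$, by C3 and because $m\le\psi(m)=O(L)$. So $A$ is admissible by Lemma 1.

Along $\alpha_j$, inequality (4) and Lemma 1 give $\mathsf P_k(T_A<k+m)\le1/m+o(1)$. Hence $\mathsf{EDD}(T_A)\ge uD(1+o(1))$, and (1) fails.

*Suppose R holds and P fails.* Then for some $t\in(0,1)$, along a sequence $\alpha\to0$,
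$$
\mathsf P(\nu\ge tD)<\alpha H,\qquad H=e^{\varphi(tD)}.
$$
Once $tD>k$, define
$$
S=\inf\{n\ge tD:\Lambda(k,n)\ge H\}.
$$
Apply (5) to $E=\{S=j\}$ and sum over $j$. This gives $\mathsf P_\infty(S<\infty)\le1/H$. Since $S\ge tD$, it follows that $\mathsf{PFA}(S)\le\mathsf P(\nu\ge tD)/H<\alpha$.

The derivation of (6) used only two facts about the procedure: $\log A\sim\varphi(D)$, and $T_A>k+n$ implies $\Lambda(k,k+n)<A$ for $n\ge D$. Both hold with $(S,H,tD)$ in place of $(T_A,A,D)$. Since $S>k$, we obtain $\mathsf{EDD}(S)\le tD(1+o(1))$, and (1) fails. ∎

## 3 Examples

Both examples satisfy all printed hypotheses of [10, Theorem 5] and violate its conclusion.

Take one stream and one parameter value. Let $\psi(0)=0$ and $\psi(x)\ge x$. The observations are independent Gaussian variables with unit variance. Their mean is zero before the change. After a change at $k$, the mean of $X_{k+n}$ is $\sqrt{2(\psi(n)-\psi(n-1))}$. Such dependence on $k$ is allowed in [10, Sect. 2.3.1].

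Under $\mathsf P_k$, the process $\lambda_n$ has independent increments, and $\lambda_n$ has law $\mathcal N(\psi(n),2\psi(n))$. The Gaussian tail bound and Kolmogorov's inequality give, for every $k$,
$$
\mathsf P_k\{|\lambda_n-\psi(n)|>\varepsilon\psi(n)\}\le2e^{-\varepsilon^2n/4},\qquad
\mathsf P_k\Big\{\max_{n\le m}\lambda_n\ge(1+\varepsilon)\psi(m)\Big\}\le\frac{2}{\varepsilon^2\psi(m)}.\tag{7}
$$
So the strong law and both tail conditions of [10] hold with $I=1$. Below, $k=0$ and $r=L$.

### 3.1 A Prior Concentrated at the Origin

Let $\psi(x)=x$, so that R holds and $D=L$. Put $\rho=\alpha/L$ and
$$
\pi_0=1-\alpha,\qquad\pi_n=\alpha\rho(1-\rho)^{n-1}\quad(n\ge1).
$$
Then $\bar\nu=L$ and $\beta_\alpha=|\log(1-\rho)|\to0$, so C3 and CP hold. However, the rule $T\equiv1$ has $\mathsf{PFA}(T)=\alpha$ and $\mathsf{EDD}(T)=1$. Thus (1) fails for every threshold.

### 3.2 A Growth Function with Long Plateaus

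Let $\psi$ be piecewise linear with nodes $(0,0)$ and
$$
(4^j,\,16^j),\qquad(2\cdot4^j,\,16^j+1),\qquad j\ge0.
$$
It is continuous and increasing, and $\psi(x)\ge x$. Let the prior be geometric on $\{0,1,\dots\}$ with mean $\bar\nu=\exp(L^{3/4})$. Then C3 holds, and CP holds uniformly. Use the threshold $A=(r+\bar\nu)/\alpha$ recommended in [10], and let $L=16^j$, so that $D=4^j$.

Apply (4) with $m=2D$ and $c=L+L^{2/3}$. By Lemma 1, the first term is at most $(L+m)\exp(L^{2/3}-L^{3/4})\to0$. The second tends to zero by Chebyshev's inequality, since $\psi(m-1)\le L+1$. Hence
$$
\mathsf{EDD}(T_A)\ge2D(1+o(1)).
$$

Now let $S=\inf\{n\ge1:\lambda_n\ge L\}$. By (5), $\mathsf P_\infty(S<\infty)\le\alpha$, so $S\in\mathbb C(\alpha)$. For $n\ge D$ we have $\mathsf P_0(S>n)\le\mathsf P_0(\lambda_D<L)=1/2$. For $n\ge5D/2$ we have $\psi(n)\ge2L$, so (7) gives $\mathsf P_0(S>n)\le2e^{-n/16}$. Summing over $n$ gives
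$$
\mathsf{EDD}(S)\le\tfrac74D+O(1).
$$
Thus the delay formula and the optimality of $T_A$ both fail.

## 4 Concluding Remarks and Open Questions

### 4.1 Remarks

1. The delay formula $\mathsf{EDD}(T_A)\sim D$ alone does not need P. Assume C1–C3 and R, and take $m,t$ as in the proof of Theorem 1. For an admissible threshold, Lemma 1 and R give
$$
\mathsf P_\infty(T_A<k+m)\le(r+k+m)/A=e^{-L(1+o(1))}\le e^{-\varphi(tD)}.
$$
This is (3) for $T_A$, and P was used only to obtain (3).

2. Without R, the other hypotheses of Corollary 1 still give, for each $\eta\in(0,1)$,
$$
\Psi\Big(\frac{(1-\eta)L}{I}\Big)(1+o(1))\le\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T)\le\mathsf{EDD}(T_A)\le\Psi\Big(\frac{(1+\eta)L}{I}\Big)(1+o(1)).
$$
For the lower bound, use (4) with $m=\lfloor\Psi((1-\eta)L/I)\rfloor$ and $c=(1+\eta)\varphi(m)\le(1-\eta^2)L$. Here $\mathsf P_\infty(T<k+m)\le\alpha/\mathsf P(\nu\ge k+m)=e^{-L(1+o(1))}$. For the upper bound, replace $uD$ by $\Psi((1+\eta)L/I)$ in the derivation of (6).

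3. For a known post-change parameter, take $W$ to be the point mass at $\theta$ and $\Gamma=\{\theta\}$. Theorem 2 then gives [10, Theorem 3], with the same two corrections.

### 4.2 Open Questions

As in [10], the change point $k$ and the number of streams are fixed while $\alpha\to0$. It would be useful to find the exact analogue of P for the delay averaged over the prior. The same question arises when the number of streams grows so fast that $|\log p_{\mathsf B}|$ is comparable with $L$.

## References

1. Buldygin, V.V., Klesov, O.I., Steinebach, J.G.: Some properties of asymptotic quasi-inverse functions and their applications I. Theory Probab. Math. Statist. 70, 11–28 (2005)
2. Djurčić, D., Torgašev, A., Ješić, S.: The strong asymptotic equivalence and the generalized inverse. Siberian Math. J. 49, 628–636 (2008)
3. Han, T.S.: Information-Spectrum Methods in Information Theory. Springer (2003)
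4. Huang, A., Lee, J., Xie, Y.: A predictive framework for non-stationary change-point detection. arXiv:2612.45359
5. Lai, T.L.: Information bounds and quick detection of parameter changes in stochastic systems. IEEE Trans. Inform. Theory 44, 2917–2929 (1998)
6. Liang, Y., Tartakovsky, A.G., Veeravalli, V.V.: Quickest change detection with non-stationary post-change observations. IEEE Trans. Inform. Theory 69, 3400–3414 (2023)
7. Nie, S., Yue, Y.: Online change-point detection with persistent Laplacian features. arXiv:2607.08635
8. Tartakovsky, A.G.: Asymptotic optimality of mixture rules for detecting changes in general stochastic models. arXiv:1807.08980
9. Tartakovsky, A.G.: Asymptotically optimal quickest change detection in multistream data – Part 1: General stochastic models. arXiv:1807.08971
10. Tartakovsky, A.G., Spivak, V.: Quickest changepoint detection in general multistream stochastic models: Recent results, applications and future challenges. arXiv:2305.07834
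11. Tartakovsky, A.G., Veeravalli, V.V.: General asymptotic Bayesian theory of quickest change detection. Theory Probab. Appl. 49, 458–497 (2005)
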